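# Doubly Logarithmic Delay Bounds for Stable Analog Simulation of Discrete Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Šíma showed that a discrete recurrent network can be simulated step per step by an analog network, provided that the analog states are precise enough. The admissible error tends to zero as the fan-in grows. We study how many analog steps per discrete step are needed when every state may suffer a worst-case error $\delta$. The analog network may have any size and weights, is updated in parallel, and must work from every initial discrete state. For every monotone activation function with limits 0 and 1, every $\delta\le 1/2000$, and every discrete network whose largest essential fan-in is $n\ge2$, the least delay lies between $\ell-7$ and $2\ell+O(1)$, where $\ell=\max\{0,\log_2(\log n/\log(1/\delta))\}$. At a fixed small precision the delay is therefore $\Theta(\log\log n)$, whereas simulations in which every analog neuron represents a bit need delay $\Omega(\log n)$. The upper bound uses $2^{O(n)}$ analog neurons per discrete neuron. A variant of polynomial size has delay $o(\log n)$.

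**Keywords:** stable simulation, analog neural network, bounded noise, state precision, delay, lower bound

## 1 Introduction

An analog network that imitates a discrete one has to keep its errors from accumulating. Omlin and Giles [14] achieved this for finite automata and second-order sigmoid networks. Šíma [17] achieved it for arbitrary threshold networks and any activation function with different finite limits $a,b$, and Maass and Orponen [11] found the same technique independently. Further stable encodings appear in [1].

Šíma's simulation preserves both size and time. In exchange, the states read by a neuron with $n$ inputs must be accurate to within $\xi|b-a|/(2nw)$, where $\xi$ is the least nonzero absolute excitation and $w$ is the largest absolute weight. This tolerance is of order $1/n$ for a disjunction, and it is exponentially small for some threshold functions [5].

More neurons and more time can buy a larger tolerance. The simulations of large weights by small ones [3, 4] give inverse polynomial tolerance with polynomial size and constant *delay*, that is, a constant number of analog steps per discrete step. For a tolerance independent of $n$, one can first replace each neuron by a Boolean circuit of bounded fan-in and then apply [17]. The delay is then $O(\log n)$. We are not aware of a better upper bound, or of an unbounded lower bound that allows arbitrary analog networks. The comparisons of sigmoid and threshold circuits in [12] and the recent bounds in [9] assume exact internal states, and in that setting every Boolean function has depth two.

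In this paper we determine the delay up to a factor of two and an additive constant, for monotone activation functions, small errors and unrestricted size. For a fixed error bound $\delta\le1/2000$, the delay is at least $\log\log n-O(1)$ and at most $2\log\log n+O(1)$. These fixed-precision bounds hold for continuous activation functions with different finite limits as well. They apply to *every* neuron that depends on $n$ inputs, whatever its weights, and indeed to every Boolean function that depends on $n$ variables.

The lower bound shows that no increase in size makes a step-per-step simulation possible at a fixed precision. The upper bound cannot be reached by representing a bit in each neuron, as is done in [17], because that method needs delay $\Omega(\log n)$. Our hidden neurons instead measure the perturbed input, errors included. It matters that all neurons reading a state see the same perturbed value. We show that the input can be recovered from the phases of many linear forms, most of which have magnitude $O(\sqrt n)$. Computing one phase is a problem of the original kind with only $O(\sqrt n)$ inputs, and this gives the recursion.

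Several ingredients have precedents. A square-root law for the sensitivity of a threshold gate is due to Peres [15], and its iteration in deep networks with random weights was analyzed by Jonasson, Steif and Zetterqvist [6]. We have to enforce such a law against arbitrary weights, using bounded errors only. To do so we adapt the truncation argument used in proofs of Grothendieck's inequality (see [2, 10]). Recovering a vector from its phases by a Fourier transform is the idea behind Jordan's quantum gradient algorithm [7], and the phases themselves are Fourier features in the sense of [16].

## 2 One-Neuron Lower Bound

Let $\sigma:\mathbb R\to\mathbb R$ have different finite limits $a,b$ at $-\infty,+\infty$. An affine change of the states can be absorbed in the weights. We therefore measure errors in units of $|b-a|$ and assume

$$\lim_{u\to-\infty}\sigma(u)=0,\qquad \lim_{u\to\infty}\sigma(u)=1. \tag{1}$$

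Throughout, $\log$ is the binary logarithm and $G$ is a standard normal random variable.

A *circuit* of depth $d\ge1$ consists of finite layers $0,\dots,d$ of neurons, the last of which contains a single output neuron. On a binary input $x$, the neurons of layer 0 have states $x_j+\eta_j$. Any other neuron has the state

$$\sigma\Big(w_0+\sum_j w_jy_j\Big)+\eta, \tag{2}$$

where the $y_j$ are the states of the preceding layer. Each neuron has its own *error* $\eta$, which is an arbitrary number in $[-\delta,\delta]$. The circuit *computes $f$ with precision $\delta$* if, for all errors, its output is greater than $1/2$ when $f(x)=1$ and less than $1/2$ when $f(x)=0$.

Call $V\ge1$ a *variation bound* for $(\sigma,\delta)$ if some function $\tilde\sigma$ of total variation at most $V$ satisfies $|\sigma-\tilde\sigma|\le\delta/2$ everywhere. For monotone $\sigma$ we can take $V=1$. A continuous $\sigma$ satisfying (1) is a uniform limit of step functions, so it has a variation bound for every $\delta$.

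**Theorem 1** *Let $0<\delta<1/2$, let $V$ be a variation bound for $(\sigma,\delta)$, and let the Boolean function $f$ depend on $n\ge2$ of its variables. Every circuit that computes $f$ with precision $\delta$, regardless of its size and weights, has depth*

$$d\ \ge\ \log\frac{\log n}{\log (V/\delta)}-7. \tag{3}$$

The proof uses random errors to keep each excitation away from the places where $\sigma$ changes. Gaussian errors would do this, but they are unbounded, and scaling them down would introduce the size of the circuit. The following lemma supplies a bounded substitute whose quality does not depend on the dimension. For a positive semidefinite matrix $\Sigma$, write $\|w\|_\Sigma=(w^T\Sigma w)^{1/2}$.

**Lemma 1** *Let $\Sigma$ be positive semidefinite with diagonal entries at most 1, and let $0<\lambda\le1/2$. There is a random vector $\eta$ with $\|\eta\|_\infty\le12\sqrt{\ln(1/\lambda)}$ such that, for every $w$ with $\|w\|_\Sigma>0$ and every interval $I$,*

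$$\Pr(w\cdot\eta\in I)\le\frac{|I|}{\|w\|_\Sigma}+2\lambda. \tag{4}$$

**Proof:** Put $M=6\sqrt{\ln(1/\lambda)}$. Then

$$\mathbb E\big[G^2\mathbf 1_{|G|>M}\big]\le e^{-M^2/4}\,\mathbb E\big[G^2e^{G^2/4}\big]=2^{3/2}\lambda^9\le\lambda^3/4. \tag{5}$$

The same bound holds for a centered normal variable of smaller variance.

Starting with $\Sigma_0=\Sigma$, we define matrices $\Sigma_k$ and independent centered normal vectors $g^{(k)}$ with covariances $\Sigma_k$. Split $g^{(k)}=\eta^{(k)}+r^{(k)}$, where $\eta^{(k)}$ keeps the coordinates of absolute value at most $M$ and $r^{(k)}$ keeps the others. Set

$$\Sigma_{k+1}=\frac4{\lambda^3}\,\mathbb E\big[r^{(k)}(r^{(k)})^T\big],\qquad \eta=\sum_{k\ge0}2^{-k}\eta^{(k)}. \tag{6}$$

Clearly $\|\eta\|_\infty\le2M$. By (5) and induction, every $\Sigma_k$ has diagonal entries at most 1.

Fix $w$ and let $s_k=2^{-k}\|w\|_{\Sigma_k}$. Since $s_0>0$ and $s_k\le2^{-k}\|w\|_1$, some index $k$ maximizes $s_k$. For this $k$ write

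$$2^{-k}w\cdot\eta^{(k)}=X-Y,\qquad X=2^{-k}w\cdot g^{(k)},\quad Y=2^{-k}w\cdot r^{(k)}.$$

The variable $X$ is normal with variance $s_k^2$, and $\mathbb EY^2=\lambda^3s_{k+1}^2\le\lambda^3s_k^2$. Hence $\Pr(|Y|>\lambda s_k)\le\lambda$. For every interval $I$ it follows that

$$\Pr(X-Y\in I)\le\frac{|I|+2\lambda s_k}{s_k\sqrt{2\pi}}+\lambda\le\frac{|I|}{s_0}+2\lambda.$$

The other terms of $w\cdot\eta$ are independent of $X-Y$, and conditioning on them only translates $I$. This proves (4). □

**Proof of Theorem 1:** For each of the $n$ variables, fix two inputs that differ only in that variable and on which $f$ takes different values. Choose one of these $n$ pairs uniformly at random and call it $(x,x')$, where $f(x)=0$ and $f(x')=1$.

We run the circuit on both inputs. The state vectors of a layer will be $z+\zeta$ and $z'+\zeta$. In layer 0 we take $z=x$ and $z'=x'$. In later layers, $z$ and $z'$ are obtained by applying $\tilde\sigma$ to the excitations. The random vector $\zeta$ is common to the two runs, is independent of all earlier choices, and satisfies $\|\zeta\|_\infty\le\delta/2$. Thus every error in either run is at most $\delta$.

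Put $A=\ln(26V^2/\delta)$, so that $3<A\le6\ln(V/\delta)$. Suppose that in some layer the difference $\Delta=z'-z$ satisfies

$$\mathbb E\Delta_j^2\le e^{-2L}\quad\text{for all }j, \tag{7}$$

where $L\ge1$. We claim that $\zeta$ can be chosen so that the next layer satisfies (7) with $L$ replaced by

$$L'=\tfrac12\big(L-A-\tfrac12\ln L\big). \tag{8}$$

Apply Lemma 1 with $\lambda=e^{-L}$ and $\Sigma=\lambda^{-2}\,\mathbb E\Delta\Delta^T$, and let $\zeta=\delta\eta/(24\sqrt L)$. Consider a neuron of the next layer with weight vector $w$. Its excitations are $u=w_0+w\cdot(z+\zeta)$ and $u'=u+w\cdot\Delta$. If $\|w\|_\Sigma=0$, they agree almost surely and there is nothing to prove.

Otherwise, let $J$ be the closed interval with endpoints $u,u'$. Given $z$ and $z'$, a fixed number $\theta$ lies in $J$ exactly when $w\cdot\zeta$ lies in a certain interval of length $|w\cdot\Delta|$. Since $\mathbb E|w\cdot\Delta|\le\lambda\|w\|_\Sigma$, inequality (4) gives

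$$\Pr(\theta\in J)\le\frac{24\lambda\sqrt L}\delta+2\lambda\le\frac{26\lambda\sqrt L}\delta. \tag{9}$$

Let $\mu$ be the Lebesgue–Stieltjes measure of the variation function of $\tilde\sigma$. Its total mass is at most $V$, and $|\tilde\sigma(u')-\tilde\sigma(u)|\le\mu(J)$. By Fubini's theorem and (9),

$$\mathbb E\big(\tilde\sigma(u')-\tilde\sigma(u)\big)^2\le V\int\Pr(\theta\in J)\,d\mu(\theta)\le e^{A-L}\sqrt L=e^{-2L'}.$$

This proves the claim.

Layer 0 satisfies (7) with $L_0=\frac12\ln n$. If $L_0<4A$, the right side of (3) is negative and we are done. Otherwise, define $L_1,L_2,\dots$ by (8), up to the first index $T$ with $L_T<4A$. For $L\ge4A$ we have $L/4\le L'\le L/2$. Hence $T$ exists, and $L_t\ge A$ for all $t\le T$.

The output must be correct for every value of its own error. Its excitations therefore satisfy $\sigma(u')-\sigma(u)>2\delta$, so the output neuron always has $\Delta>\delta$. Since $e^{-A}<\delta$, it cannot lie in any of the layers $0,\dots,T$. Thus $d>T$.

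It remains to estimate $T$. Let $\Psi(L)=L+A+\frac12\ln L+2$. For $L\ge4A$, formula (8) and the bound $L'\ge L/4$ give

$$\Psi(L')\ge\tfrac12L+\tfrac12A+\tfrac14\ln L+2-\ln2\ge\tfrac12\Psi(L).$$

Also $\Psi(L_T)\le7A$. Consequently

$$2^T\ge\frac{L_0}{7A}\ge\frac{\ln n}{84\ln(V/\delta)},$$

which implies (3). □

For the standard sigmoid, the saturated-linear function and the hard limiter, Theorem 1 says that depth $d$ forces

$$\delta\le n^{-2^{-d-7}}. \tag{10}$$

A much stronger bound is elementary for circuits built as in [17]. Suppose that each neuron represents a bit determined by the input, the first layer representing $x$ and the output representing $f(x)$. Suppose also that a neuron's error-free value is within $\delta$ of its bit whenever the states of the preceding layer are within $\delta$ of theirs.

If the bit of a neuron differs on $x$ and $x'$, the two intervals of possible excitations are disjoint. They have radius $\delta\|w\|_1$, so the changed bits in the preceding layer carry total absolute weight greater than $2\delta\|w\|_1$. By Markov's inequality, the largest probability of a changed bit grows by a factor of at most $1/(2\delta)$ per layer. It starts at $1/n$ and ends at 1, so such circuits have depth

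$$d\ge\frac{\log n}{\log(1/(2\delta))}. \tag{11}$$

The next section shows that for general circuits the correct order is that of (3).

## 3 One-Neuron Simulation

Write

$$\ell(n,\delta)=\max\Big\{0,\ \log\frac{\log n}{\log(1/\delta)}\Big\}. \tag{12}$$

**Theorem 2** *Let $\sigma$ be bounded and satisfy (1), let $0<\delta\le1/2000$, and let $n\ge2$. Every $f:\{0,1\}^n\to\{0,1\}$ is computed with precision $\delta$ by a circuit of size $2^{O(n)}$ and depth at most $2\ell(n,\delta)+O(1)$. The depth depends only on $n$ and $\delta$. The output is within $2\delta$ of $f(x)$, even if the errors in layer 0 are as large as $2\delta$. The constant in the depth is absolute, and the constant in the size depends only on $\sup|\sigma|$.*

We first work with the saturated-linear function $\sigma_L(u)=\min\{1,\max\{0,u\}\}$ and with errors bounded by some $\varepsilon\in(0,10^{-3}]$.

A *module* is a layered network of such neurons whose inputs are exact real numbers and whose outputs are affine functions of the states of its last layer. The inputs do not count as a layer. An affine output can be substituted into the excitations of another module, so depths add under composition.

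A module *separates* two sets $A_0,A_1\subseteq\mathbb R^m$ if, for all errors,

- its output lies in $[-0.03,1.03]$ on every input in $\mathbb R^m$, and
- its output is within $0.03$ of $i$ on $A_i$, for $i=0,1$.

We will alternate between the following two statements.

- $\mathrm{Scal}(m,d,N)$: any two subsets of $[0,m]$ at distance at least 2 are separated by a module of depth $d$ with at most $N$ neurons.
- $\mathrm{Vec}(m,d,N)$: any two subsets of $[-\frac14,\frac54]^m$ at distance at least $\frac12$ in the maximum norm are separated by a module of depth $d$ with at most $N$ neurons.

**Lemma 2** *For positive integers $m,d,N$ the following hold.*

*(i) If $m\le\varepsilon^{-d/2}$, then $\mathrm{Scal}(m,d+1,(d+2)m)$.*

*(ii) $\mathrm{Vec}(m,d,N)$ implies $\mathrm{Scal}(m,d+1,N+m)$.*

**Proof:** (i) We may assume $A_1\neq\emptyset$. For each $j\in\{1,\dots,m\}$ such that $[j-1,j]$ meets $A_1$, two neurons of the first layer provide the value $\sigma_L(s-j+2)-\sigma_L(s-j)$ with error at most $2\varepsilon$. This function of the input $s$ is nonnegative, equals 1 on $[j-1,j]$, and vanishes on $A_0$.

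Combine these values in a tree of $d$ layers of neurons $\sigma_L(2\sum_i v_i-\frac12)$, each with at most $F=\lfloor1/(8\varepsilon)\rfloor$ arguments. This is possible because $F\ge\varepsilon^{-1/2}$. Every argument is at least $-2\varepsilon$. If all arguments of a neuron are at most $2\varepsilon$, its error-free value is 0. If one of them is at least $1-2\varepsilon$, its error-free value is 1. Hence the state of the root separates $A_0$ and $A_1$.

(ii) Let the first layer consist of the neurons $\sigma_L(s-j+1)$ for $j=1,\dots,m$. Let $B_i$ be the set of all state vectors of this layer that can arise from some $s\in A_i$. Between a point of $A_0$ and a point of $A_1$ there is a whole interval $[j-1,j]$. Thus $B_0$ and $B_1$ are subsets of $[-\frac14,\frac54]^m$ at distance at least $1-2\varepsilon$. Append a module that separates them. □

The main step goes in the other direction and squares the parameter, up to a constant.

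**Lemma 3** *There is an absolute constant $C\ge1$ such that $\mathrm{Scal}(\lceil C\sqrt m\,\rceil,d,N)$ implies $\mathrm{Vec}(m,d+1,2^{O(m)}N)$.*

**Proof:** Give the circle $\mathbb T=\mathbb R/2\mathbb Z$ its uniform probability measure. Fix a smooth even real function $g$ on $\mathbb T$ that is supported in $[-\frac18,\frac18]$ and has $L^2$ norm 1. Write $g(u)=\sum_lc_le^{i\pi lu}$. The coefficients are real and satisfy

$$c_l=c_{-l},\qquad\sum_lc_l^2=1,\qquad\nu:=\sum_ll^2c_l^2<\infty.$$

Choose $C_0\ge1$ with $C_0^2\ge10^5\nu$, and put $K=C_0\sqrt m$ and $C=2000\,C_0$.

*Step 1: computing a phase.* We construct a module of depth $d$ and size $O(N)$ with one input $s$ and a complex output $o$ (that is, two real outputs) such that, for all errors,

$$|o-e^{is}|^2\le0.008\ \text{ if }|s|\le K,\qquad|o-e^{is}|^2\le7\ \text{ for all }s. \tag{13}$$

Let $\varphi(s)=(1+\cos s)/2$ and $M=1000$. For $q=1,\dots,M$, consider the two subsets of $[-K,K]$ defined by $\varphi\le(q-1)/M$ and by $\varphi\ge q/M$. Their distance is at least $2/M$, because $|\varphi'|\le\frac12$. After the substitution $s\mapsto M(s+K)$, the hypothesis supplies a module that separates them.

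The average of these $M$ outputs always lies in $[-0.03,1.03]$. If $|s|\le K$, the outputs with $q\le\lfloor M\varphi(s)\rfloor$ are within $0.03$ of 1, and those with $q\ge\lfloor M\varphi(s)\rfloor+2$ are within $0.03$ of 0. The average is then within $0.031$ of $\varphi(s)$. Twice the average minus one is therefore always at most $1.06$ in absolute value, and it is within $0.062$ of $\cos s$ when $|s|\le K$. The same construction for $\sin s$ gives (13).

*Step 2: expressing the answer as a norm.* Let $A_0,A_1$ be as in the statement $\mathrm{Vec}$, and let $y$ be the input. For $k\in\mathbb Z^m$, put $c_k=\prod_jc_{k_j}$ and $s_k=-\pi k\cdot y$. On $\mathbb T^m$ we have

$$W_y(u):=\prod_{j=1}^mg(u_j-y_j)=\sum_{k\in\mathbb Z^m}c_k\,e^{is_k}e^{i\pi k\cdot u}. \tag{14}$$

Let $\Lambda=\{k\in\mathbb Z^m:\|k\|_2\le K\}$. Its cardinality is at most $e^{K^2}\big(\sum_le^{-l^2}\big)^m=2^{O(m)}$. For each $k\in\Lambda$, feed $s_k$ into a separate copy of the module from Step 1, and call its output $o_k$. For the analysis, define

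$$Z(u)=\sum_{k\in\Lambda}c_k\,o_k\,e^{i\pi k\cdot u}.$$

The numbers $c_k^2$ form a probability distribution on $\mathbb Z^m$ whose coordinates are independent, with mean 0 and variance $\nu$. Under this distribution, for $y\in[-\frac14,\frac54]^m$,

$$\mathbb E\|k\|_2^2=\nu m,\qquad\mathbb Es_k^2=\pi^2\nu\|y\|_2^2\le16\nu m.$$

Parseval's identity, (13) and Markov's inequality now give, for all errors,

$$\|Z-W_y\|_2^2\le0.008+7\Pr(|s_k|>K)+\Pr(k\notin\Lambda)\le0.008+\frac{113\nu}{C_0^2}<0.01. \tag{15}$$

Let $U\subseteq\mathbb T^m$ consist of the points at distance less than $\frac14$ from $A_1$ in the maximum metric. A point of $A_0$ and a point of $A_1$ differ in some coordinate by an amount between $\frac12$ and $\frac32$, so their distance on $\mathbb T^m$ is still at least $\frac12$. Hence the support of $W_y$ is contained in $U$ when $y\in A_1$ and is disjoint from $U$ when $y\in A_0$. Since $\|W_y\|_2=1$, the number $r=\|\mathbf 1_UZ\|_2$ satisfies

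$$r\le0.1\ \text{ for }y\in A_0,\qquad0.9\le r\le1.1\ \text{ for }y\in A_1. \tag{16}$$

*Step 3: testing the norm with one layer.* Regard the outputs $o_k$ as a real vector $\mathbf o\in\mathbb R^D$, where $D=2|\Lambda|$. Then $r^2=\mathbf o^TQ\mathbf o$ for a fixed positive semidefinite matrix $Q$. If $\gamma$ is a centered normal vector with covariance $Q$, then $\gamma\cdot\mathbf o$ is distributed as $rG$.

We use the Vapnik–Chervonenkis theorem [18] in the following form. For every Borel probability measure on $\mathbb R^D$ and every $\rho\in(0,1)$, there is a list of polynomially many points (in $D/\rho$) whose empirical measure is within $\rho$ of the given measure on every open halfspace. With $\rho=10^{-4}$ we obtain $\gamma_1,\dots,\gamma_J$, where $J=2^{O(m)}$, such that

$$\Big|\tfrac1J\#\{j:\gamma_j\cdot\mathbf o>t\}-\Pr(rG>t)\Big|\le\rho\quad\text{for all }\mathbf o\in\mathbb R^D,\ t\in\mathbb R. \tag{17}$$

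Put

$$\theta=\sqrt{\tfrac23\ln2}=0.679\ldots,\qquad p=\Pr(\theta<G\le2\theta)=0.161\ldots,\qquad h(r)=\frac{\Pr(\theta<rG\le2\theta)}p.$$

For $v>0$, the derivative of $\Pr(v<G\le2v)$ has the sign of $2e^{-2v^2}-e^{-v^2/2}$, which changes from positive to negative at $v=\theta$. Thus $h$ increases on $[0,1]$, decreases on $[1,\infty)$, and takes values in $[0,1]$. Moreover,

$$h(0.1)<0.001,\qquad h(0.9)>0.985,\qquad h(1.1)>0.985. \tag{18}$$

The last two values are approximately $0.989$ and $0.992$.

The last layer has $2J$ neurons, and apart from their errors the output of the module is

$$\frac1{pJ}\sum_{j=1}^J\left[\sigma_L\Big(\frac{\gamma_j\cdot\mathbf o-\theta}\rho\Big)-\sigma_L\Big(\frac{\gamma_j\cdot\mathbf o-2\theta}\rho\Big)\right]. \tag{19}$$

The value $\sigma_L((v-t)/\rho)$ is the average of $\mathbf 1_{v>t'}$ over $t'\in[t,t+\rho]$. On $[\theta,\infty)$, the law of $rG$ has density at most $1/(\theta\sqrt{2\pi e})<1$, whatever $r$ is. By (17), for $t\in\{\theta,2\theta\}$ the average of $\sigma_L((\gamma_j\cdot\mathbf o-t)/\rho)$ over $j$ is therefore within $2\rho$ of $\Pr(rG>t)$.

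Including the errors of the last layer, the output differs from $h(r)$ by at most $(4\rho+2\varepsilon)/p\le0.015$. This holds for every $\mathbf o$, so the output always lies in $[-0.03,1.03]$. By (16) and (18), it is within $0.03$ of $i$ on $A_i$. The module has depth $d+1$ and $O(|\Lambda|N)+2J=2^{O(m)}N$ neurons. □

The function $h$ is flat at both 0 and 1. This is what reduces the error from $0.1$ in (16) back to $0.03$ and allows the lemma to be iterated.

**Proof of Theorem 2:** Put $\varepsilon=\max\{2\delta,1/(1000n)\}\le10^{-3}$ and $t=\lceil\ell(n,\delta)\rceil+1$. Then $n^{2^{-t}}\le\min\{n,\delta^{-1/2}\}\le1/\varepsilon$.

Define $m_0=n$ and $m_{j+1}=\lceil C\sqrt{m_j}\,\rceil$. By induction, $m_j\le4C^2n^{2^{-j}}$. Hence

$$m_t\le4C^2/\varepsilon\le\varepsilon^{-d_0/2}$$

for an absolute integer constant $d_0$. Lemma 2(i) gives the statement $\mathrm{Scal}$ for $m_t$ in depth $d_0+1$. We then alternate Lemma 3, used $t$ times, with Lemma 2(ii), used $t-1$ times. Since $m_0+\dots+m_t\le n+4C^2t\sqrt n=O(n)$, the result is

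$$\mathrm{Vec}\big(n,\ d_0+2t,\ 2^{O(n)}\big). \tag{20}$$

Apply (20) to the sets $A_i=f^{-1}(i)+[-2\delta,2\delta]^n$.

It remains to replace $\sigma_L$ by $\sigma$, which we do by increasing the gain as in [17]. Let $B=\sup|\sigma|$ and $R=\lceil2000n(B+3)\rceil$. By (1), there is $\Gamma>0$ such that $|\sigma(\Gamma v)-\mathbf 1_{v>0}|\le1/R$ whenever $|v|\ge1/(2R)$. For any $u$, at most one $q\in\{1,\dots,R\}$ has $|u-q/R|<1/(2R)$. Also, the fraction of $q$ with $q/R<u$ is within $1/R$ of $\sigma_L(u)$. Therefore

$$\Big|\frac1R\sum_{q=1}^R\sigma\big(\Gamma(u-q/R)\big)-\sigma_L(u)\Big|\le\frac{B+3}R\le\frac\varepsilon2. \tag{21}$$

Replace each neuron of the module by the $R$ neurons in (21), and use the mean of their states in place of its state. Their own errors contribute at most $\delta\le\varepsilon/2$. Every computation of the new module thus corresponds to a permitted computation of the old one, and its affine output $v$ is within $0.03$ of $f(x)$.

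Finally, add the output neuron $\sigma(\Gamma'(v-\frac12))$. For sufficiently large $\Gamma'$, its error-free value is within $\delta$ of $f(x)$, so its state is within $2\delta$. The depth is $d_0+2t+1$ and the size is $2^{O(n)}$. □

The proof also shows that Theorem 1 needs some assumption on $\sigma$ beyond boundedness and (1). Take $\sigma:\mathbb R\to[0,1]$ that satisfies (1) and runs through $j$ rescaled periods of $(1+\cos s)/2$ on $[2^{-j-1},2^{-j}]$, for every $j\ge1$. Two such neurons achieve (13) for any $K$. Steps 2 and 3, together with (21) and the output neuron, then compute every Boolean function in depth three with precision $1/2000$.

## 4 Neural Network Simulation

A *discrete network* consists of input neurons, which receive arbitrary bits at every step, and threshold neurons, which are all updated at every step. The next state of a threshold neuron is a Boolean function of the current states. The *essential fan-in* of the network is the largest number of variables on which one of these functions depends.

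A simulating analog network has one *representative* for each discrete neuron and any finite number of auxiliary neurons. The representatives start in the initial state of the discrete network, and the auxiliary neurons start in fixed states. The input bits of discrete step $k$ are supplied at times $k\tau,\dots,(k+1)\tau-1$. All non-input neurons are updated at every time according to (2). Every state, including the initial states and the inputs, is subject to an error of at most $\delta$ at every time.

The simulation has *delay $\tau$ and precision $\delta$* if, at time $k\tau$, each representative is above or below $1/2$ according to whether the corresponding bit at step $k$ is 1 or 0. This is required for all $k$, all initial discrete states, all inputs and all errors. A step-per-step simulation has $\tau=1$.

**Theorem 3** *Let $\sigma$ satisfy (1), and consider any discrete network with $S$ neurons and essential fan-in $n\ge2$.*

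*(i) If $0<\delta<1/2$ and $V$ is a variation bound for $(\sigma,\delta)$, then every simulation with precision $\delta$ has delay at least $\log(\log n/\log(V/\delta))-7$.*

*(ii) If $\sigma$ is bounded and $0<\delta\le1/2000$, then there is a simulation with precision $\delta$, size $S\cdot2^{O(n)}$ and delay at most $2\ell(n,\delta)+O(1)$.*

*In particular, for monotone $\sigma$ and $\delta\le1/2000$, the least delay $\tau$ satisfies*

$$\ell(n,\delta)-7\le\tau\le2\ell(n,\delta)+O(1). \tag{22}$$

**Proof:** (i) Unfold the first $\tau$ steps into layers. Take as output the representative of a neuron whose function depends on $n$ variables. The result differs from a circuit in two ways, and neither affects the proof of Theorem 1. First, layer 0 contains the auxiliary neurons, and these have $\Delta_j=0$. Second, the input bits reappear in later layers. They satisfy $\mathbb E\Delta_j^2\le1/n=e^{-2L_0}\le e^{-2L_t}$, as (7) requires.

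(ii) Regard the function of each threshold neuron as a function of exactly $n$ variables, and take its circuit from Theorem 2. These circuits have a common depth $\tau$. Identify layer 0 of each circuit with the representatives of its arguments, and identify its output with the representative of the neuron itself.

For $1\le t\le\tau$, layer $t$ at time $k\tau+t$ depends only on layer $t-1$ at the preceding time and on its own errors. The states that the layer holds at other times are irrelevant, so no clock is needed. If the representatives are within $2\delta$ of the correct bits at time $k\tau$, Theorem 2 shows that the same is true at time $(k+1)\tau$. Induction on $k$ completes the proof. □

For monotone $\sigma$ and growing $n$, bounded delay is therefore possible exactly when $\delta\le n^{-\Omega(1)}$. For fixed $\delta\le1/2000$ and any fixed monotone or continuous $\sigma$ satisfying (1), the least delay is $\Theta(\log\log n)$.

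The size can be reduced by using the fact that the simulated functions are threshold functions.

**Corollary 1** *Under the assumptions of Theorem 3(ii), for every integer $k$ with $4\le k\le n$ there is a simulation with precision $\delta$, size $S\cdot n^{O(1)}2^{O(k)}$ and delay*

$$O\Big(\log n\cdot\frac{\log\log k}{\log k}\Big).$$

**Proof:** A threshold function of $n$ variables has integer weights of $O(n\log n)$ bits [13]. The sum of $n$ such integers can be computed by a Boolean circuit of fan-in two, polynomial size and depth $O(\log n)$ [19]. Hence each threshold neuron has a Boolean circuit with these bounds.

Pad these circuits so that they are layered and have a common depth divisible by $\lfloor\log k\rfloor$. Cut them after every $\lfloor\log k\rfloor$ layers. Each value at a cut is a function of at most $k$ values at the preceding cut, and we compute it by the circuit of Theorem 2 for $k$ variables. These circuits can be composed, because they accept and produce errors of at most $2\delta$. There are $O(\log n/\log k)$ stages, each of depth $O(\log\log k)$. Connect the resulting circuits as in Theorem 3(ii). □

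For a fixed $0<\alpha<1$, the choice $k=\lceil n^\alpha\rceil$ keeps the delay $O(\log\log n)$ with size $S\cdot2^{O(n^\alpha)}$. The choice $k=\lceil\log n\rceil$ gives polynomial size and delay $O(\log n\cdot\log\log\log n/\log\log n)$. For fixed $\delta$ and large $n$, this is already below the bound (11) for bit-representing circuits of any size.

The lower bound applies to symmetric networks as a special case, but our construction does not preserve symmetry. The lower bound uses the freedom to vary $n$ bits at one time, so it does not cover language acceptors with one input neuron and a fixed initial state. We have not tried to optimize $1/2000$ or the hidden constants, which are large. The leading constant in (22), and the least delay attainable at a fixed precision with polynomial size, remain open.
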